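# Active Learning by Spherical Subdivision with Wrong Labels: Optimal Hard Bounds in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a constructive active learning method for hemisphere classifiers on $S^n$ whose error bound remains valid when an adversary falsifies up to $L$ of the $T$ requested labels. The method is deterministic and runs in time polynomial in $n$ and $T$. Its error decays with the best exponent that any deterministic learner can achieve. The target is assumed to avoid a belt around one great sphere, which may be exponentially thin. We then determine the exact exponent on products of $k$ spheres and again attain it in polynomial time. It is positive precisely when $L/T<1/(2k+1)$. Finally, we show that for arbitrary data densities on $S^n$ the critical fraction of wrong labels is $1/(n+2)$.

**Keywords:** active learning, spherical subdivision, error bounds, searching with lies

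## 1. Introduction

A constructive active learner synthesizes the points whose labels it requests. Henrich and Obermayer (2008) studied such learners on spheres and products of spheres in order to obtain *hard* bounds on the generalization error, that is, bounds which hold in every run. Their algorithm halves the longest edge of a spherical simplex, and their main result bounds the error by the length of that edge. They prove exponential decay on the torus and observe it numerically on the sphere. The method depends on all labels being correct, since one wrong label removes the true classifier from the simplex for good.

Two lines of work address this difficulty. The first concerns halfspaces. Chen et al. (2017) learn them efficiently from synthesized queries with independent random label flips. Baraniuk et al. (2017) obtain exponential decay from sign measurements when a small fraction of each batch is corrupted. Paes Leme et al. (2022) bound the number of $\varepsilon$-inaccurate guesses in contextual search with $L$ corruptions by $O(L+n\log(1/\varepsilon))$. For correct labels, Hopkins et al. (2020) treat arbitrary distributions. These results do not identify the optimal constant in the number of queries, and a constant factor there changes the error by a power.

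The second line concerns searching with lies (see Pelc, 2002). Berlekamp (1968) and Zigangirov (1976) determined the rate $R_3(\tau)$ at which arbitrary yes-no questions convey information when a fraction $\tau$ of the answers is false. Schalkwijk (1971) gave simple optimal codes at certain rates, and Rivest et al. (1980) studied comparisons on a line. A learner on $S^n$ faces two further obstacles: it can only cut along great spheres, and it cannot afford to keep a weight for each of exponentially many candidates.

This leads to the question: *What is the best hard error bound in the presence of wrong labels, and can a feasible algorithm attain it?* With the functions $R_s$ of Equation 1 below, our answers are as follows.

- On $S^n$, a polynomial-time algorithm has error at most $2^{-(R_3(L/T)-o(1))T/n}$ for all targets outside a belt of width about $2^{-T}$. The $o(1)$ tends to zero as $T/(n^4\log^6T)\to\infty$. The exponent is optimal (Propositions 5 and 8).
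- On a product of $k$ spheres of total dimension $n$, the same holds for fixed $k$ with $R_{2k+1}$ in place of $R_3$ (Propositions 7 and 8). Thus the $n$-sphere tolerates any fraction of wrong labels below $1/3$, while the limit for the $n$-torus is $1/(2n+1)$.
- If the bound has to hold for every density on $S^n$, the limit is exactly $1/(n+2)$ (Propositions 9 and 10).

Several ingredients have a history. We use the posterior update of Horstein (1963) and the exponential weights of Littlestone and Warmuth (1994). Weighting tuples of hypotheses is related to the splitting of pairs in Dasgupta (2005). The role of three candidates goes back to Berlekamp (1968); see also Spencer and Winkler (1992). Alternation between search and confirmation appears in Yamamoto and Itoh (1979), and backtracking on contradictory answers in Feige et al. (1994). The step that makes the present method efficient is a confirmation procedure that tests all coordinates together and locates a faulty one at no first-order cost.

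Section 2 fixes the model. Section 3 treats a single coordinate, and Section 4 combines the coordinates on the sphere. Section 5 contains the extension to products and the lower bound. Section 6 deals with non-constant densities. The running time is analyzed in Appendix A.

## 2. A Geometric Setup for Wrong Labels

A classifier $c\in S^n\subset\mathbb R^{n+1}$ gives the point $u$ the label $+$ if $\langle u,c\rangle\ge0$, and the label $-$ otherwise. Let $d^G(c,c')$ be the probability that two classifiers disagree. For uniform data, $d^G=d/\pi$, where $d$ is the geodesic distance (Henrich and Obermayer, 2008, Proposition 1).

Let $c^*$ be the target. To *ask* a nonzero linear form $f$ means to request the label of its normalized coefficient vector, that is, to ask whether $f(c^*)\ge0$. The learner knows $T\ge2$ and $L\le T$ and asks $T$ queries adaptively. An adversary who knows everything gives at most $L$ wrong answers. A repeated query may receive different answers.

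For an integer $K\ge1$, we call $c^*$ *admissible* if $|c^*_{n+1}|\ge2^{-K}$. This says that one data point, the north pole, is not extremely close to the decision boundary. Its label need not be known. Our error bounds depend on $K$ only through $\log K$, so one may take $K=T$. After a uniformly random rotation, any fixed target is admissible with probability at least $1-\sqrt n\,2^{-K}$. For $L=0$ the assumption is unnecessary: the labels of $e_i\pm e_j$ compare $|c_i^*|$ with $|c_j^*|$, so $2n$ queries find a coordinate of maximal modulus.

Throughout, $\log$ has base two and $h$ is the binary entropy. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

For an integer $s\ge3$, the function $\lambda^{s-1}(2-\lambda)$ equals one at $\lambda=1$, increases up to $\lambda=2-2/s$, and then decreases to zero at $\lambda=2$. Let $\lambda_s\in(2-2/s,2)$ be the other point where it equals one, and put $\tau_s=1-\lambda_s/2<1/s$. Define

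$$
R_s(\tau)=\begin{cases}1-h(\tau)&:\ 0\le\tau\le\tau_s,\\ (1-s\tau)\log\lambda_s&:\ \tau_s\le\tau\le1/s,\\ 0&:\ \tau\ge1/s.\end{cases}\tag{1}
$$

For example, $\lambda_3$ is the golden ratio and $\tau_3\approx0.191$.

For $0<q<1/2$ put
$$a=\log(2(1-q)),\qquad b=\log\frac{1-q}{q}.$$
Then $a-qb=1-h(q)$. Moreover, $b\ge sa$ holds exactly when $q\le\tau_s$, with equality at $\tau_s$.

Given $s$ and $L\le T/s$, let $q_0=\min\{\max(L,1)/T,\tau_s\}$, and fix a rational $q\in[(1-1/T)q_0,q_0]$. Then

$$
\tfrac12\le a\le1,\qquad sa\le b=O(s+\log T),\qquad aT-bL\ge TR_s(L/T)-O(1).\tag{2}
$$

Indeed, at $q_0$ we have $aT-bL=TR_s(L/T)$ if $L\ge1$, and $aT\ge T-2$ if $L=0$. Passing to $q$ does not decrease $a$ and increases $b$ by $O(1/T)$.

The *score* of a set of answers is $a$ times their number minus $b$ times the number of wrong ones. Scores are additive, and all $T$ answers together score at least $aT-bL$. By Equation 2, **a set of at most $s$ answers containing a wrong one has score at most zero.**

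## 3. Subdivisions of the Circle

We first search for the direction of $(c_i^*,c_{n+1}^*)$ for one fixed $i\le n$. It is given by the sign of $c^*_{n+1}$ and the gnomonic coordinate $x_i=c_i^*/c_{n+1}^*\in[-2^K,2^K]$.

**Cuts and cells.** Fix integers $m\ge1$ and $1\le B\le T$, and put
$$W=T^2\,2^{\lceil b\rceil(B+1)+1},\qquad X=2^{m+1}W.$$
Let $\theta_0<\dots<\theta_G$ be the numbers $\pm t2^r/X$ with integers $0\le t\le X$ and $0\le r\le K+1$. A gap adjacent to the grid point $\theta$ has length at most $2\max(1,|\theta|)/X$. We obtain

$$
W<G\le(K+2)2^{m+2}W,\qquad |\theta_j-\theta_{j'}|\le2^{-m}\max(1,|\theta_j|,|\theta_{j'}|)\quad\text{if }|j-j'|\le W.\tag{3}
$$

The *cut* $j\in\{0,\dots,G\}$ is the query $c_i-\theta_jc_{n+1}$. A *cell* is a pair $(\sigma,g)\in\{+,-\}\times\{1,\dots,G\}$. It predicts the answer $\sigma$ at the cuts $j<g$ and $-\sigma$ at the others. Exactly one cell, the *true cell*, predicts all correct labels. For this cell, $\sigma$ is the sign of $c^*_{n+1}$ and $\theta_{g-1}\le x_i\le\theta_g$.

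Each cell $\xi$ carries a value $v(\xi)$, initially zero. *Recording* an answer adds $a$ to all values and subtracts $b$ from the values of the cells that the answer *charges*. The answer to a cut charges the cells that predict the opposite.

**Pieces and heights.** The cuts asked so far divide $\{1,\dots,G\}$ into intervals. A *piece* is the product of one sign with one of these intervals. There are at most $2T+2$ pieces, and $v$ is constant on each. A piece is *short* if it has at most $W$ cells, and *long* otherwise. The *height* of a piece $P$ is

$$
\log\Big(\frac1G\sum_{\xi\in P}2^{v(\xi)}\Big)\ \text{ if $P$ is long},\qquad v(P)+\log\frac WG-3B\ \text{ if $P$ is short}.\tag{4}
$$

List the height of each long piece three times and that of each short piece once. Let $M_1\ge M_2\ge M_3$ be the three largest entries, and put $U=M_1+M_2+M_3$. Initially all heights are zero. By Equation 4, every cell satisfies

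$$
v(\xi)\le M_1+\log(G/W)+3B.\tag{5}
$$

**Proposition 1** *From any state, one can adaptively ask and record $B$ cuts so that, whatever the answers, $M_1$ grows by at most $B$ and $U$ grows by at most*
$$\Delta:=3+3b\sqrt B\,(1+3\ln(2T+2)).$$

We call such a sequence of cuts an *epoch*.

**Proof** Call the pieces present at the start *old*. During the epoch we keep their types and evaluate Equation 4 for them with the current values. A cut is *allowed* if it splits no old short piece. Only allowed cuts will be asked. A triple of pieces is *proper* if no short piece occurs in it twice. Thus $U$, by which we mean its value at the start, is the largest height sum of a proper triple.

*1. The potential.* Put $\kappa=1/(3b\sqrt B)$. Let $\Phi$ be the sum of $\exp(\kappa\cdot\text{height sum})$ over all ordered proper triples of old pieces. Draw a triple with probability proportional to its term, and then draw one of its entries uniformly. The resulting distribution $\nu$ gives each short piece mass at most $1/3$.

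Give the cell $\xi$ the weight $2^{v(\xi)}$. If an answer charges the fraction $p$ of the weight of an old piece, the height of that piece changes by
$$\Gamma(p)=a+\log\big(1-(1-2^{-b})p\big).$$
This function is concave and $2^{b+1}$-Lipschitz, with $\Gamma(0)=a$, $\Gamma(1/2)=0$ and $\Gamma(1)=a-b$. Let $\Psi_y(j)$ be the $\nu$-average change of height when the cut $j$ receives the answer $y$. Since $\Gamma(p)+\Gamma(1-p)\le0$,

$$
\Psi_+(j)+\Psi_-(j)\le0.\tag{6}
$$

*2. A good cut exists.* We claim that consecutive allowed cuts $j<j'$ satisfy, for both signs $y$,

$$
\Psi_y(j)+\Psi_{-y}(j')\le T^{-2}.\tag{7}
$$

Suppose first that $j$ and $j'$ bound an old short interval. Then neither cut splits an old piece. Each piece over another interval is charged by exactly one of the two answers in Equation 7. Of the two short pieces between the cuts, one is charged by both answers and the other by neither. The left side is therefore at most $2a-\frac23b\le0$.

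Otherwise $j'=j+1$, and the predictions at the two cuts differ only on the cells $(\pm,j')$. These lie in two different long pieces. On an old piece $v$ varies by at most $bB$, so each of the two cells carries at most the fraction $2^{bB}/W$ of the weight of its piece. Hence
$$\Psi_{-y}(j')\le\Psi_{-y}(j)+2^{b(B+1)+1}/W,$$
and Equation 7 follows from Equation 6.

The cuts $0$ and $G$ are allowed, and every cell makes opposite predictions at them. So $\Psi_y(0)=\Psi_{-y}(G)$. Consequently there are a sign $y$ and consecutive allowed cuts $j<j'$ with
$$\Psi_y(j)\ge\Psi_{-y}(j),\qquad \Psi_y(j')\le\Psi_{-y}(j').$$
By Equation 6, both $\Psi_{-y}(j)$ and $\Psi_y(j')$ are nonpositive. By Equation 7, one of the two cuts then has $\max(\Psi_+,\Psi_-)\le T^{-2}/2$. We ask any allowed cut for which this maximum is at most $1/T$.

*3. Growth of the potential.* One answer changes the exponent of each term of $\Phi$ by at most $3b\kappa=B^{-1/2}$ in modulus. As $e^x\le1+x+x^2$ for $|x|\le1$, it increases $\ln\Phi$ by at most $3\kappa/T+1/B$. At the start, $\ln\Phi\le\kappa U+3\ln(2T+2)$. After $B$ answers, every proper triple of old pieces thus has height sum at most $U+\Delta$.

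*4. The new pieces.* Each new piece lies in an old one, its parent. Its height exceeds the initial height of the parent by at most $aB\le B$. This proves the claim about $M_1$. If the piece is short and its parent is long, its height is even at least $2B$ below the initial height of the parent, since the parent has more than $W$ cells.

The parents of a proper triple form a proper triple, because old short pieces are never split. If some entry is short and has a long parent, the height sum is at most $U+B+B-2B=U$. Otherwise each entry is at most as high as its parent is at the end of the epoch, and step 3 applies. ■

The search will propose a short piece and wait for evidence against it. A *veto* against a piece is an answer, to any query, that must be wrong if the true cell lies in that piece. When recorded, a veto charges exactly the cells of that piece. Fix an integer $H$ with $0\le H-(T\Delta/B+5B)\le2$.

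**Definition 2 (Coordinate search)**

1. *While $M_1\le H$, run an epoch.*
2. *Declare a piece of maximal height to be the leader.*
3. *Wait until $B$ vetoes against the leader have been handed in. Record this batch, withdraw the leader, and return to step 1.*

**Proposition 3** *In any run that involves at most $T$ answers, every leader is short. The answers to the cuts and the vetoes together have score at most*
$$m+\log(K+2)+H+6B+2.$$

**Proof** We show by induction that after each completed epoch or batch,
$$M_1\le H+2B,\qquad M_2\le H+B,$$
and that no batch increases $U$. As there are at most $T/B$ epochs, the last property gives $U\le H$, and so $M_3\le H/3$. A leader has height above $H$. It is therefore listed only once, that is, it is short.

An epoch starts with $M_1\le H$ and ends with $M_1\le H+B$, as required.

A batch lowers the leader by $(b-a)B\ge2aB\ge B$ and raises all other entries by $aB\le B$. The sum of three entries that include the leader does not grow. Three entries that omit it had sum at most
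$$M_2+2M_3=U-(M_1-M_3)\le U-2H/3\le U-3B.$$
Hence $U$ does not grow. After the batch, the leader is at most $H+B$, the former second entry is at most $H+2B$, and all others are at most $H/3+B$. This completes the induction.

Every answer that charges the true cell is wrong. So the completed epochs and batches score at most the value of the true cell. By Equations 3 and 5, this value is at most $m+\log(K+2)+H+5B+2$. An unfinished epoch or batch adds at most $B$. ■

## 4. Subdivisions of the Sphere

We run one search for each of the $n$ coordinates. Confirming each leader separately would cost about $2L$ queries per coordinate. We therefore confirm weighted sums of the coordinates.

Take $s=3$, and assume $T\ge n$ and $L\le T/3$. Put

$$
B=\lceil n^{1/3}T^{2/3}\rceil,\qquad A=\lceil n^{2/3}T^{1/3}\rceil,\qquad I=\lfloor T/B\rfloor+1,\qquad J=\lfloor T/A\rfloor+I,
$$
$$
\Lambda=n^2(J+1)^{2n},\qquad Z=n\big(\log(K+2)+H+6B+2\big)+(n+2)J+2nAI.
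$$

None of these numbers depends on $m$. Choose an integer $m$ with

$$
aT-bL-Z-2n\le nm<aT-bL-Z.\tag{8}
$$

If $T<n$, $L>T/3$ or $m<1$, the learner returns an arbitrary classifier.

An *episode* begins when all $n$ searches have leaders, and ends when one leader has collected $B$ vetoes. The other leaders stay in place and keep their vetoes. Episodes are divided into *periods* of at most $A$ queries. Periods are numbered $p=1,2,\dots$ through the whole run. Period $p$ uses the tolerance $\varepsilon_p=2^{-m}\Lambda^p$.

The leader of search $i$ specifies a sign $\sigma_i$ and an interval for $x_i$. Let $z_i$ be an end point of this interval of maximal modulus, and put $\rho=\max(1,|z_1|,\dots,|z_n|)$. If all $\sigma_i$ equal $\sigma$, define in period $p$, for $y=\pm1$, the linear forms

$$
D_i(c)=c_i-z_ic_{n+1},\qquad N(c)=\sigma\rho\,c_{n+1},\qquad f_i^y=\varepsilon_pN-yD_i,\qquad F_j^y=\sum_{i=1}^jp^{i-1}f_i^y.
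$$

If leader $i$ contains its true cell, then $|D_i(c^*)|\le2^{-m}N(c^*)$ by Equation 3. A negative answer to $f_i^y$ is therefore a veto against leader $i$.

**Definition 4 (Robust subdivision algorithm)**

1. *Run each coordinate search until it has a leader. Begin an episode and a new period, with an empty stock.*
2. *If two leaders have different signs, ask $c_{n+1}$ repeatedly. Hand each answer as a veto to one leader whose sign it contradicts.*
3. *Otherwise ask $F_n^+$ until the answer is positive, and then $F_n^-$ until the answer is positive. These two positive answers form a **round**. Add the round to the stock and repeat. Whenever a negative answer occurs, discard it together with one round from the stock. If the stock is empty, perform step 4 instead, and then resume.*
4. *(Scan.) Put the negative answer to $F_n^y$ on a stack. While the stack is not empty, let the answer to $F_j^y$ be on top, and proceed as follows.*
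   - *If $j>1$, ask $F_{j-1}^y$. If the answer is negative, push it and start the next iteration.*
   - *If that answer is positive, or if $j=1$, ask $f_j^y$ until the answer is positive. Hand each negative answer to leader $j$ as a veto. Then pop the top of the stack and discard it together with the positive answers of this iteration.*

*The following rules interrupt these steps.*

5. *When a leader has $B$ vetoes, end the episode and go to step 1. Otherwise, when the period has had $A$ queries, begin a new period, keep the stock, and go to step 2. In both cases, drop the answers held in an unfinished round or scan.*
6. *After $T$ queries, stop. If the stock is not empty, return the classifier $\hat c$ in the direction of $\sigma(z_1,\dots,z_n,1)$. Otherwise return any classifier.*

The following is our main result.

**Proposition 5** *For every admissible target and every sequence of answers of which at most $L$ are wrong,*
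$$
n\log\frac1{d^G(\hat c,c^*)}\ \ge\ TR_3(L/T)-O\big(n^{4/3}T^{2/3}\log^2T+n\log(K+2)\big).
$$
*The algorithm is deterministic and uses a number of bit operations polynomial in $n$, $T$ and $K$.*

**Proof** The running time is treated in Appendix A. Each episode but the last completes a batch of $B$ vetoes, so there are at most $I$ episodes. Each period has $A$ queries or is the last of its episode, so there are at most $J$ periods. Vetoes occur only while the stock is empty. Hence every round is either discarded within its episode or belongs to the final stock.

*1. Few periods are degenerate.* Fix an episode with a common sign, and put
$$\varphi(t)=\sum_{i=1}^nt^{i-1}D_i(c^*),\qquad \delta=\max_i|D_i(c^*)|.$$
Call a period $p$ of this episode *degenerate* if $n(J+1)^n|\varphi(p)|<\delta$. The Lagrange basis polynomials for $n$ distinct integer nodes in $[1,J]$ have coefficients of modulus at most $(J+1)^n$. Interpolating $\varphi$ at $n$ degenerate periods would thus give $\delta<\delta$. So each episode has fewer than $n$ degenerate periods.

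*2. A correct round certifies all coordinates.* Call a round *sound* if its period $p$ is not degenerate and both its answers are correct. Then
$$|\varphi(p)|\le\varepsilon_pN(c^*)\sum_{i=1}^np^{i-1}.$$
In particular $N(c^*)\ge0$. The sum is at most $n(J+1)^n$, so

$$
\max_i|D_i(c^*)|\le\varepsilon_{p+1}N(c^*).\tag{9}
$$

Suppose that a sound round is discarded together with a negative answer. We claim that this answer is wrong. If it was given in period $p$, it contradicts one of the two answers of the round. If it was given in a later period, Equation 9 shows that all forms $f_i^y$ of that period are nonnegative at $c^*$, and so is $F_n^y$.

*3. The final stock contains a sound round.* Suppose it does not. We divide all $T$ answers into four classes.

- The cuts and vetoes of the coordinate searches score at most $n(m+\log(K+2)+H+6B+2)$, by Proposition 3.
- At most $n+2$ answers per period are dropped or are still held at the end. They score at most $(n+2)J$.
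- A set discarded in a scan asserts $F_j^y<0$, $F_{j-1}^y\ge0$ and $f_j^y\ge0$. For $j=1$ the middle assertion is absent and $F_0^y=0$. Since $F_j^y=F_{j-1}^y+p^{j-1}f_j^y$, one of these answers is wrong. The set scores at most zero.
- The remaining answers form rounds, each together with the negative answer discarded with it, if there is one. Consider such a set whose round comes from a nondegenerate period. By step 2 and our assumption it contains a wrong answer, so it scores at most zero. A degenerate period produces at most $A/2$ rounds, and each of the corresponding sets scores at most three. By step 1, this class scores at most $2nAI$.

The total is at most $nm+Z$. By Equation 8 this is less than $aT-bL$, a contradiction.

*4. The error.* By step 3, Equation 9 holds in the last episode for some $p\le J$. Since $c^*_{n+1}\ne0$, the sign $\sigma$ is correct, and $|x_i-z_i|\le\varepsilon_{J+1}\rho$ for all $i$. The angle between $(x,1)$ and $(z,1)$ is at most $\pi\|x-z\|/\|(z,1)\|$, and $\|(z,1)\|\ge\rho$. Therefore
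$$d^G(\hat c,c^*)\le\sqrt n\,2^{-m}\Lambda^{J+1}.$$

Our parameters satisfy $H=O(B+bT^{2/3}\log T)$, $I=O(T/B)$, $J=O(T/A)$ and $\log\Lambda=O(n\log T)$. So both $Z$ and $n(J+1)\log\Lambda$ are within the stated remainder. Equations 2 and 8 finish the proof. In the excluded cases $T<n$, $L>T/3$ and $m<1$, the remainder dominates $TR_3(L/T)$, and the claim follows from $d^G\le1$. ■

## 5. Products of Spheres

Consider now $S^{n_1}\times\dots\times S^{n_k}$, with $n=\sum_jn_j$, and classifiers that are products of hemispheres. If $d_j$ is the geodesic distance in factor $j$, then $d^G=2^{1-k}(1-\prod_j(1-d_j/\pi))$ (Henrich and Obermayer, 2008, Proposition 5). In particular,

$$
2^{1-k}\max_j\frac{d_j}{\pi}\le d^G\le\max_j\frac{d_j}{\pi}.\tag{10}
$$

As in their extended simplex algorithm, each query requests a label in a single factor. The budget of $L$ wrong answers is shared by all factors. A target is admissible if all its components are.

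**Definition 6 (Extended robust subdivision algorithm)** *Make the following changes in Definition 4.*

1. *Choose $q$ for $s=2k+1$, assuming $L\le T/s$. In $Z$, replace $(n+2)J$ by $(n+2k)J$.*
2. *Run $n_j$ coordinate searches in factor $j$. Define $\sigma$, $\rho$, the linear forms and the output separately in each factor. Use step 2 if the signs disagree within some factor.*
3. *Let a round consist of $2k$ positive answers, one to each of the forms $F_{n_j}^\pm$ in each factor. A scan takes place in the factor that gave the negative answer.*

**Proposition 7** *The extended algorithm runs in polynomial time. For every admissible target and at most $L$ wrong answers,*
$$
n\log\frac1{d^G(\hat c,c^*)}\ \ge\ TR_{2k+1}(L/T)-O\big(k\,n^{4/3}T^{2/3}\log^2T+n\log(K+2)\big).
$$

**Proof** We follow the proof of Proposition 5. Call a period degenerate if it is degenerate in some factor. An episode has at most $\sum_j(n_j-1)<n$ such periods. A sound round, whose $2k$ answers are now all required to be correct, gives Equation 9 in every factor. As before, a negative answer discarded with it is wrong.

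A round and a negative answer make up $2k+1=s$ answers, so one wrong answer still makes their score nonpositive. A degenerate period contributes at most $(2k+1)A/(2k)\le2A$ to the score. At most $n+2k$ answers per period are dropped or held. Thus the final stock contains a sound round, and $d_j/\pi\le\sqrt n\,2^{-m}\Lambda^{J+1}$ for all $j$. The only change in the estimates is that now $b=O(k\log T)$. Equation 10 completes the proof. ■

The next statement shows that both algorithms have the optimal exponent. For $k=1$ it is a geometric form of the bound of Berlekamp (1968).

**Proposition 8** *For every deterministic learner there are a sequence of answers and two admissible targets $c,c'$, each contradicted by at most $L$ answers, such that*
$$n\log\frac1{d^G(c,c')}\le TR_{2k+1}(L/T)+O(kn\log T).$$
*Any output has error at least $d^G(c,c')/2$ for one of these targets.*

**Proof** Put $s=2k+1$ and $R=R_s(L/T)$. A cap of radius $r\le\pi$ in $S^{n_j}$ has normalized volume between $(r/\pi)^{n_j}$ and $r^{n_j}$. We confine each component of the target to the cap of radius $\pi/3$ about the north pole. All such targets are admissible.

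We use Berlekamp's halving rule for $T'$ queries and $L'$ lies. Let $\ell(c)$ count the answers among the first $t$ that contradict $c$. By Pascal's identity, the integral of $\binom{T'-t}{L'-\ell(c)}$ over the candidates equals the sum of its values after the two possible next answers. The adversary picks the larger one. In the end, the candidates with $\ell(c)=L'$ make up at least the fraction

$$
2^{-T'}\binom{T'}{L'}\ge\frac{2^{-T'(1-h(L'/T'))}}{T'+1}\tag{11}
$$

of the initial volume. For $T'=0$ the exponent is read as zero.

If $L/T\le\tau_s$, apply this rule to the whole product with $(T',L')=(T,L)$. The remaining set has volume $\mu\ge3^{-n}2^{-TR}/(T+1)$. It contains two points with $\max_jd_j\ge\mu^{1/n}/2$, and Equation 10 gives the claim.

Now let $L/T>\tau_s$. Put
$$T_*=\max(T-sL,0),\qquad T_0=\frac{T_*}{1-s\tau_s},\qquad L_0=\tau_sT_0.$$
Then $L_0\le L$, $T_0=T_*+sL_0\le T$ and $T_0(1-h(\tau_s))=TR$. For $1\le j\le k$ define
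$$L_j=\lfloor n_jL_0/n\rfloor,\qquad T_j=\lceil n_jT_*/n\rceil+sL_j,$$
and let $L_*=L-\sum_{j=1}^kL_j\ge0$. It follows that

$$
T\le\sum_{j=1}^kT_j+sL_*.\tag{12}
$$

Rounding moves each of $T_j$, $L_j$ and $T_j-L_j$ by at most $s$ from its proportional share. Hence
$$T_j(1-h(L_j/T_j))=n_jTR/n+O(s\log T).$$

*First phase.* Answer the first $T_j$ queries in factor $j$ by the halving rule for $(T_j,L_j)$. By Sauer's lemma, these queries produce at most $(T_j+1)^{n_j+1}$ label patterns. By Equation 11, some pattern with $L_j$ contradictions occupies a part of the cap whose volume is at least
$$2^{-n_jTR/n-O((n_j+s)\log T)}.$$
This part is geodesically convex. It therefore contains a geodesic segment of length at least $2^{-TR/n-O(s\log T)}$.

*Second phase.* Answer further queries in factor $j$ according to the midpoint of this segment. The midpoint is a positive combination of the end points, so each answer contradicts at most one end point. Let $c$ be the tuple of midpoints. Its $2k$ *rivals* arise by replacing one midpoint with an end point of the same segment. Each rival has the required distance from $c$. Call a rival *spent* once it has been contradicted $L_*+1$ times in the second phase.

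Suppose that fewer than $2k-1$ rivals are spent during the run. Complete any unfinished first phases with dummy queries, so that all segments are defined. Then $c$ and an unspent rival prove the claim.

Otherwise, consider the moment when exactly $2k-1$ rivals have become spent. All first phases are then complete. Let the last rival $c'$ have $r\le L_*$ contradictions from the second phase. By Equation 12, at most $2L_*-r$ queries remain. Answer the next $L_*-r$ according to $c$ and the rest according to $c'$. Both targets end with at most $L$ contradictions. ■

## 6. Aspherical Data Densities

If the data density lies between two positive constants, $d^G$ changes only by constant factors. The exponents above then remain optimal. Without such control, the number of tolerable wrong labels depends on the dimension. In this section the data lie on a single sphere $S^n$, the learner knows their density, and all targets are permitted.

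**Proposition 9** *For all $n,L\ge1$ there is a smooth positive density on $S^n$ for which every deterministic learner with at most $(n+2)L$ queries has worst-case error at least $1/(4n+4)$.*

**Proof** Put $T=(n+2)L$ and $\omega=(n+2)^{-2}$. Let $w_{\min}$ be the least of the numbers $\omega^r$, $1\le r\le n2^T+1$. Choose a smooth positive density that gives mass at least $1/(2n+2)$ to the cap of radius $w_{\min}/2$ about each of $e_1,\dots,e_{n+1}$.

Over all sequences of answers, a learner uses fewer than $2^T$ queries $u$. Choose $w_1,\dots,w_{n+1}$ successively among the above powers of $\omega$ so that
$$\frac{|u_i|w_i}{|u_j|w_j}\notin\Big[\frac1{n+1},\,n+1\Big]$$
for all these $u$ and all $j<i$ with $u_iu_j\ne0$. This is possible because each pair $(u,j)$ excludes at most one value of $w_i$.

Consider the targets in the directions $(\sigma_1w_1,\dots,\sigma_{n+1}w_{n+1})$ with $\sigma_i=\pm1$. In each sum $\sum_i\sigma_iu_iw_i$, one term dominates all others together. So each query reveals a single sign $\sigma_i$. Moreover, the whole cap about $e_i$ has the label $\sigma_i$. Distinct targets of this kind therefore have $d^G\ge1/(2n+2)$.

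Let $c$ have all signs positive, and take as its rivals the $n+1$ targets with one negative sign. A query separates at most one rival from $c$. Answer according to $c$ until $n$ rivals have $L+1$ contradictions each. If this never happens, $c$ and some rival survive. Otherwise the last rival has $r\le L$ contradictions, and at most $2L-r$ queries remain. We keep both targets alive as at the end of the proof of Proposition 8. ■

For the converse we use a simplex as a certificate for a cell of an arrangement, as in Meiser (1993). The principle that short certificates yield balanced queries is familiar from exact learning (Hegedűs, 1995).

**Proposition 10** *Let $\tau<1/(n+2)$. There are $\gamma>0$ and $T_0$, depending only on $n$ and $\tau$, with the following property. For every density on $S^n$ and every $T\ge T_0$, some deterministic learner has error at most $2^{-\gamma T}$ whenever at most $\tau T$ answers are wrong.*

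**Proof** Put $s=n+2$ and $L=\lfloor\tau T\rfloor$, and let $0<\varepsilon<1$.

*1. Two arrangements.* The disagreement sets have VC dimension $O(n)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), some set of $O((n/\varepsilon)\log(2/\varepsilon))$ points meets every disagreement set of mass above $\varepsilon$. Add $e_1,\dots,e_{n+1}$ to it. The hyperplanes orthogonal to these points divide $\mathbb R^{n+1}$ into at least $2^{n+1}\ge s$ open *coarse cells*, whose closures are pointed cones. Classifiers in the same coarse cell have $d^G\le\varepsilon$.

Add all hyperplanes spanned by extreme rays of these cones, and call the resulting open cells *fine*. Their number $V$ satisfies $\ln V=O_n(\log(2/\varepsilon))$. By Carathéodory's theorem, each fine cell lies in an open simplicial cone that is contained in a coarse cell and is bounded by $n+1$ of our hyperplanes.

We ask only normals of these hyperplanes, oriented to have positive scalar product with a fixed generic vector $c_0$. For small $\eta>0$, the vector $c^*+\eta c_0$ lies in a fine cell and gives these queries the same labels as $c^*$. Its generalization distance from $c^*$ tends to zero with $\eta$. So we may assume that $c^*$ lies in a fine cell.

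*2. A balanced query.* Let $\nu$ be a distribution on fine cells that gives each coarse cell mass at most $1/s$. We claim that one of the hyperplanes has mass at least $1/s$ on both sides.

Otherwise each hyperplane has a heavy open side of mass above $1-1/s$. Any $n+2$ heavy sides intersect. By Helly's theorem in $\mathbb R^{n+1}$, all of them contain a common fine cell. The simplicial cone around this cell is an intersection of $n+1$ heavy sides. Its mass exceeds $1-(n+1)/s=1/s$, a contradiction.

*3. The learner.* Fix $\kappa>0$ so small that $\alpha:=(1-e^{-\kappa s})/(\kappa s)>s\tau$. Consider all $s$-tuples of fine cells from distinct coarse cells. Give a tuple the weight $e^{-\kappa\ell}$, where $\ell$ is the total number of contradictions of its entries. Apply step 2 to the distribution of a uniform entry of a tuple drawn by weight, and ask the resulting query.

Either answer contradicts at least one entry on average. Since $e^{-\kappa x}\le1-\kappa\alpha x$ on $[0,s]$, the total weight after $t$ queries is at most $V^se^{-\kappa\alpha t}$. So every tuple has
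$$\ell\ge\alpha t-(s/\kappa)\ln V.$$

Define the *credit* of a coarse cell as the positive part of $L+1-\ell_0$, where $\ell_0$ is the least number of contradictions among its fine cells. While at least $s$ credits are positive, the $s$ largest sum to at most $C-\alpha t$, where
$$C=s(L+1)+(s/\kappa)\ln V.$$
The last such time $t$ thus satisfies $t\le C/\alpha$. After one more query, all credits together sum to at most $C-\alpha t$.

From then on, ask a coarse hyperplane that separates two cells of positive credit, until one such cell is left. Each answer lowers the total credit. The cell of $c^*$ always keeps positive credit, so any point of the last cell has error at most $\varepsilon$. The number of queries is at most
$$t+1+C-\alpha t\le1+C/\alpha.$$
For $\varepsilon=2^{-\gamma T}$, with $\gamma$ small and $T$ large, this is at most $T$. ■

## 7. Conclusion

We have extended hard error bounds for constructive active learning to adversarially wrong labels. On a product of $k$ spheres, including the single sphere, the optimal exponent is $R_{2k+1}(L/T)$, and a deterministic polynomial-time algorithm attains it (Propositions 5, 7 and 8). For arbitrary densities on $S^n$, the critical fraction of wrong labels is $1/(n+2)$ (Propositions 9 and 10).

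Some limitations remain. When $L$ is proportional to $T$, the efficient algorithm needs an admissible target. A random rotation provides one with overwhelming probability, but not with certainty. The remainder in Proposition 5 is of lower order only when $T$ exceeds roughly $n^4$, and we make no claim about performance for small budgets. For arbitrary densities we have found the threshold but not the exponent, and the learner of Proposition 10 is not efficient.

## Appendix A.

**Complexity analysis.** Since $\tau_s\ge2^{-s}$, bisection finds a suitable $q$ with $O(s+\log T)$ bits. The definitions of $H$ and $m$ leave room for rounding. The numbers $m$, $\log W$, $\log G$ and $J\log\Lambda$ are polynomially bounded in $n$, $T$ and $K$. The grid is never stored, as $\theta_j$ can be computed from $j$. All queries and the output are rational vectors of polynomial length, taken up to positive scaling.

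A coordinate search stores the end points and the numbers of charges of at most $2T+2$ pieces. Since $2^a$ and $2^b$ are rational, each height is the logarithm of a rational number of polynomial length. Heights can therefore be compared exactly with each other and with $H$.

It remains to find the cut in Proposition 1. The distribution $\nu$ is a normalized sum over $O(T^3)$ triples. So $\Psi_\pm(j)$ can be evaluated to within $\eta=1/(4T)$ in polynomial time. At the cut $G$ we use the values computed at the cut $0$, with the two answers exchanged. The allowed cuts form a union of $O(T)$ integer intervals. Bisection with $O(\log G)$ evaluations thus finds consecutive allowed cuts $j<j'$ between which the computed value of $\Psi_+-\Psi_-$ changes sign, zero being counted as either sign.

For a suitable $y$, Equation 6 now gives $\Psi_{-y}(j)\le\eta$ and $\Psi_y(j')\le\eta$. By Equation 7, one of the two cuts has $\max(\Psi_+,\Psi_-)\le\eta$. We ask the one with the smaller computed maximum. Its true maximum is at most $3\eta<1/T$, as required.

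## References

R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Transactions on Information Theory*, 63:3368–3385, 2017.

E. R. Berlekamp. Block coding for the binary symmetric channel with noiseless, delayless feedback. In *Error Correcting Codes*, pages 61–88. Wiley, 1968.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

L. Chen, H. Hassani, and A. Karbasi. Near-optimal active learning of halfspaces via query synthesis in the noisy setting. In *AAAI*, 2017.

S. Dasgupta. Coarse sample complexity bounds for active learning. In *Advances in Neural Information Processing Systems 18*, 2005.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23:1001–1018, 1994.

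T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

F.-F. Henrich and K. Obermayer. Active learning by spherical subdivision. *Journal of Machine Learning Research*, 9:105–130, 2008.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9:136–143, 1963.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 106:286–303, 1993.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *COLT*, 2022.

A. Pelc. Searching games with errors—fifty years of coping with liars. *Theoretical Computer Science*, 270:71–109, 2002.

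R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20:396–404, 1980.

J. P. M. Schalkwijk. A class of simple and optimal strategies for block coding on the binary symmetric channel with noiseless feedback. *IEEE Transactions on Information Theory*, 17:283–287, 1971.

J. Spencer and P. Winkler. Three thresholds for a liar. *Combinatorics, Probability and Computing*, 1:81–93, 1992.

H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Transactions on Information Theory*, 25:729–733, 1979.

K. Sh. Zigangirov. On the number of correctable errors for transmission over a binary symmetrical channel with feedback. *Problems of Information Transmission*, 12:85–97, 1976.
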